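# A short convergence proof for the modified Levenberg–Marquardt method with nonmonotone technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Yang and Cao state that their nonmonotone Levenberg–Marquardt method converges locally with order $\gamma(1+\nu)$. They assume a Hölderian local error bound of order $\gamma$, a Jacobian that is Hölderian continuous of order $\nu$, and four inequalities between the exponents. We give a short, self-contained proof that needs only two consequences of these inequalities, $\gamma(1+\nu)>1$ and $\nu\ge 1/2$. As in their paper, the iterates are assumed to stay near a solution and to approach the solution set. The main observation is that $\gamma(1+\nu)>1$ forces an error bound of order one. For $\nu>1/2$ we obtain the order $1+\nu$. For $\nu=1/2$ we obtain Q-order at least $3/2$, and an example shows that the $O$-estimate with the exact exponent $3/2$ can fail.

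**Keywords:** Levenberg–Marquardt method; nonlinear equations; Hölderian local error bound; order of convergence; nonmonotone technique

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All norms are 2-norms. At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$, $f_k=\|F_k\|$ and $g_k=J_k^TF_k$. The Levenberg–Marquardt (LM) step with parameter $\lambda_k>0$ is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k=-J_k^T(J_kJ_k^T+\lambda_kI)^{-1}F_k. \tag{1.2}$$

Yamashita and Fukushima [1] proved quadratic convergence for $\lambda_k=f_k^2$, assuming a Lipschitz Jacobian and a local error bound of order one. Fan and Yuan [2] extended this to $\lambda_k=f_k^\delta$ with $1\le\delta\le2$. They first derive a coarse rate, then sharpen it by separating the large and small singular values of $J_k$. This strategy is still in use [3]; see [4] for a survey of the subject.

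Hölderian assumptions were studied by Ahookhosh et al. [5], Wang and Fan [6], and Zeng and Zhou [7]. The estimates in [5, Propositions 3 and 4] avoid singular values. For $\lambda_k$ of size $f_k$, however, their exponents are at most $3\gamma/2$ and $\gamma(1+\nu)/(2-\gamma)$. Both are below $\gamma(1+\nu)$ when $\gamma<1$ and $\nu>1/2$.

Zheng, Yang and Cao [8] combined an adaptive LM parameter with a nonmonotone test of the type introduced in [9]. Their main result [8, Theorem 3.1] asserts local convergence of order $\gamma(1+\nu)$ when

$$\nu\ge\frac1{2\gamma},\qquad \nu>\max\Big\{\frac1\gamma-1,\ \frac{2}{2\gamma(1+\nu)-1}-1,\ \frac{\nu(1+\gamma)}{2\nu(1+\gamma)-1}-1\Big\}. \tag{1.3}$$

Their proof uses a two-case estimate of the predicted reduction and the constant rank theorem of Behling and Iusem [10]. It then compares two singular value decompositions by means of perturbation estimates modelled on [6].

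We replace these tools with one representation of the residual. If $\gamma(1+\nu)>1$, then near a solution

$$F(x)=J(x)J(x)^Tw+\xi,\qquad \|w\|=O(\|F(x)\|),\quad \|\xi\|=O(\|F(x)\|^{1+\nu}). \tag{1.4}$$

To prove it, we test the error bound along one singular vector and one null vector of the Jacobian at a solution. Substituting (1.4) into (1.2) then gives the rate, and $\gamma$ plays no further role.

The null vector test comes from [5, Proposition 1]. That result shows that $\gamma(1+\nu)>1$ makes the Jacobian injective at an *isolated* solution. The singular vector test is what we add to handle nonisolated solutions; we know of no earlier use of it for this purpose. Formula (1.4) is an approximate source condition, and we use it as in the classical theory of Tikhonov regularization [11].

Section 2 recalls the algorithm and proves an acceptance lemma, which also gives a short proof of global convergence. Section 3 proves the local theorem. Section 4 gives two counterexamples to stronger statements, and Section 5 concludes.

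## 2. The algorithm and its global convergence

The LM parameter of [8] is

$$\lambda_k=\frac{\mu_kf_k^{\delta_k}}{1+\|g_k\|^{\delta_k}},\qquad \delta_k=\begin{cases}1/f_k,& f_k\ge1,\\[2pt] 1+1/\ln(k+e),& f_k<1.\end{cases} \tag{2.1}$$

A trial step is judged by the quantities

$$R_k=\max_{0\le j\le\min\{N_0,k\}}f_{k-j},\qquad Pred_k=f_k^2-\|F_k+J_kd_k\|^2,\qquad \hat r_k=\frac{R_k^2-\|F(x_k+d_k)\|^2}{Pred_k}.$$

We set the stopping tolerance to zero, since the results are asymptotic.

**Algorithm 1** ([8]). Choose $x_0$, an integer $N_0>0$, $\mu_0>\mu_{\min}>0$ and $0<p_0\le p_1\le p_2<1$. For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Compute the trial step $d_k$ from (2.1) and (1.2).
3. If $\hat r_k<p_0$, multiply $\mu_k$ by $4$ and return to Step 2. Otherwise put $x_{k+1}=x_k+d_k$.
4. Let $\mu_{k+1}$ be $4\mu_k$ if $\hat r_k<p_1$, $\mu_k$ if $p_1\le\hat r_k\le p_2$, and $\max\{\mu_k/4,\mu_{\min}\}$ if $\hat r_k>p_2$.

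Thus $\mu_k\ge\mu_{\min}$ throughout, and a trial with $\hat r_k>p_2$ is accepted without increasing $\mu$.

By (1.2), every trial step has $Pred_k=-g_k^Td_k+\lambda_k\|d_k\|^2$. This and (1.2) give the standard bounds

$$Pred_k\ge\frac{\|g_k\|^2}{\|J_k\|^2+\lambda_k}>0,\qquad \lambda_k\|d_k\|\le\|g_k\|. \tag{2.2}$$

An accepted step satisfies

$$f_{k+1}^2\le R_k^2-p_0Pred_k. \tag{2.3}$$

Hence $R_k$ is nonincreasing and $f_k\le f_0$.

**Assumption 2.1** (on a convex set $\Omega$). *There are $\nu\in(0,1]$ and $c_h,c_J>0$ such that $\|J(x)-J(y)\|\le c_h\|x-y\|^\nu$ and $\|J(x)\|\le c_J$ for all $x,y\in\Omega$.*

Integration along segments shows that $F$ is $c_J$-Lipschitz on $\Omega$ and that

$$\|F(y)-F(x)-J(x)(y-x)\|\le c_h\|y-x\|^{1+\nu},\qquad x,y\in\Omega. \tag{2.4}$$

**Lemma 2.1.** *Let Assumption 2.1 hold on $\Omega$. For each $K>0$ there is $\tau>0$, independent of $k$, such that $\hat r_k>p_2$ for every trial step satisfying*

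$$x_k,\ x_k+d_k\in\Omega,\qquad f_k\le K\|g_k\|,\qquad \|d_k\|^{1+\nu}\le\tau f_k.$$

*Proof.* Take $\tau\le1/c_h$, so that $\eta:=c_h\|d_k\|^{1+\nu}\le f_k$. Since $\|F_k+J_kd_k\|\le f_k$, (2.4) gives

$$\|F(x_k+d_k)\|^2\le\|F_k+J_kd_k\|^2+3f_k\eta.$$

Using $R_k\ge f_k$ and then (2.2), we obtain

$$1-\hat r_k\le\frac{3f_k\eta}{Pred_k}\le3f_k\eta\Big(\frac{c_J^2}{\|g_k\|^2}+\frac1{\|g_k\|\|d_k\|}\Big)\le3c_h\big(K^2c_J^2\tau+K\|d_k\|^\nu\big).$$

Because $\|d_k\|^{1+\nu}\le\tau f_0$, the right side is less than $1-p_2$ when $\tau$ is small. □

The next result is [8, Theorem 2.1]. It is not used in Section 3. Its last step is the usual block argument for nonmonotone methods; compare [12].

**Theorem 2.1.** *Let Assumption 2.1 hold on $\mathbb R^n$. Then every inner loop of Algorithm 1 is finite, and either some $g_k$ is zero or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* At a fixed $k$, repeated rejections would drive $d_k$ to zero by (2.2), so Lemma 2.1 ends the loop.

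Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\varepsilon\le\|g_k\|\le c_Jf_k\le c_Jf_0$ and $0<\delta_k\le2$, so $\lambda_k/\mu_k$ lies between two positive constants. In particular, $\|d_k\|=O(1/\mu_k)$. By Lemma 2.1 with $K=f_0/\varepsilon$, there is $\bar\mu$ such that every trial with $\mu_k\ge\bar\mu$ has $\hat r_k>p_2$. Hence $\mu_k\le\max\{\mu_0,4\bar\mu\}$ throughout.

Now (2.2) and (2.3) give $f_{k+1}^2\le R_k^2-\beta$ for a constant $\beta>0$. Since $R_k$ is nonincreasing, $R_{k+N_0+1}^2\le R_k^2-\beta$ for every $k$. This is impossible for a nonnegative sequence. □

## 3. Local convergence of the algorithm

Fix $x^*\in X^*$, and let $N(x^*,b)$ be the closed ball of radius $b>0$ about $x^*$. We write $\bar x$ for a point of $X^*$ nearest to $x$.

**Assumption 3.1.** *Assumption 2.1 holds on $N(x^*,b)$, and there are $c>0$ and $\gamma\in(0,1]$ such that*

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad x\in N(x^*,b). \tag{3.1}$$

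This combines Assumptions 3.1 and 3.2 of [8]. We first show that the Jacobian at a solution has no small nonzero singular value.

**Lemma 3.1.** *Let Assumption 3.1 hold with $\gamma(1+\nu)>1$. There is $\sigma_0>0$ such that, for all $z\in X^*\cap N(x^*,b/2)$, every nonzero singular value of $J(z)$ is at least $\sigma_0$.*

*Proof.* Put $A=J(z)$, and let $Av=\sigma u$ and $A^Tu=\sigma v$, with $\sigma>0$ and unit vectors $u,v$. Define $t>0$ by $\sigma=8c_ht^\nu$. We need a lower bound on $t$, so we may assume $t\le b/4$.

Let $y=z+tv$. Then $\|\bar y-z\|\le2t$, so $y,\bar y\in N(x^*,b)$. Since $F(z)=F(\bar y)=0$, (2.4) gives

$$\sigma v^T(\bar y-z)=u^TA(\bar y-z)\le c_h(2t)^{1+\nu}\le\sigma t/2.$$

Therefore $\operatorname{dist}(y,X^*)\ge v^T(y-\bar y)\ge t/2$. On the other hand, (2.4) also gives $\|F(y)\|\le\sigma t+c_ht^{1+\nu}=9c_ht^{1+\nu}$. By (3.1),

$$ct/2\le(9c_h)^\gamma\, t^{\gamma(1+\nu)}.$$

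As $\gamma(1+\nu)>1$, this bounds $t$ below by a positive constant independent of $z$. □

**Lemma 3.2.** *Let Assumption 3.1 hold with $\gamma(1+\nu)>1$. For $x\in N(x^*,b/4)$ sufficiently close to $X^*$, put $f=\|F(x)\|$. Then, with constants independent of $x$:*

*(a) $\operatorname{dist}(x,X^*)=O(f)$;*

*(b) $F(x)=J(x)J(x)^Tw+\xi$ for some $w,\xi$ with $\|w\|=O(f)$ and $\|\xi\|=O(f^{1+\nu})$;*

*(c) $f=O(\|J(x)^TF(x)\|)$.*

*Proof.* Put $\rho=\|x-\bar x\|$ and $A=J(\bar x)$. Note that $\rho\le b/4$, $\bar x\in N(x^*,b/2)$ and $f\le c_J\rho$. Decompose orthogonally

$$x-\bar x=A^Tw+h,\qquad Ah=0,\quad w\in\operatorname{range}A.$$

Since $\|h\|\le\rho$, (2.4) gives $\|F(\bar x+h)\|\le c_h\rho^{1+\nu}$. Hence, by (3.1),

$$\rho\le\|A^Tw\|+\operatorname{dist}(\bar x+h,X^*)\le c_J\|w\|+O(\rho^{\gamma(1+\nu)}).$$

For small $\rho$ it follows that $\rho\le2c_J\|w\|$.

By (2.4), $F(x)=AA^Tw+O(\rho^{1+\nu})$. Lemma 3.1 therefore yields

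$$\sigma_0^2\|w\|\le\|AA^Tw\|\le f+O(\rho^\nu\|w\|).$$

So $\|w\|=O(f)$ for small $\rho$, which proves (a). Replacing $AA^T$ by $J(x)J(x)^T$ changes $AA^Tw$ by $O(\rho^\nu\|w\|)=O(f^{1+\nu})$, which proves (b). Finally, the inner product of (b) with $F(x)$ gives $f^2=O(f\|J(x)^TF(x)\|)+O(f^{2+\nu})$, and (c) follows because $f$ is small. □

The hypothesis on the iterates in the following theorem is the standing hypothesis of [8, Section 3].

**Theorem 3.1.** *Let Assumption 3.1 hold with $\gamma(1+\nu)>1$ and $\nu\ge1/2$. Suppose that Algorithm 1 generates an infinite sequence with $\operatorname{dist}(x_k,X^*)\to0$ and $x_k\in N(x^*,b/4)$ for all large $k$. Then $x_k$ converges to some $\hat x\in X^*$, and each of the sequences*

$$u_k=\operatorname{dist}(x_k,X^*),\qquad \|F_k\|,\qquad\|d_k\|,\qquad\|x_k-\hat x\|$$

*satisfies*

$$u_{k+1}=O\big(u_k^{(1+\nu)\theta_k}\big),\qquad \theta_k=\begin{cases}1,&\nu>1/2,\\[2pt] 1-\dfrac1{2\ln(k+e)},&\nu=1/2.\end{cases} \tag{3.2}$$

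*If $\|d_k\|=O(\operatorname{dist}(x_k,X^*))$, one may take $\theta_k=1$ for $\nu=1/2$ as well.*

*Proof.* Throughout, $k$ is large. We have $f_k\to0$ and $g_k\to0$, so $\delta_k=1+1/\ln(k+e)$ and every trial parameter satisfies

$$\tfrac12\mu_{\min}f_k^{\delta_k}\le\lambda_k\le\mu_kf_k. \tag{3.3}$$

*The step.* Let $M=(J_kJ_k^T+\lambda_kI)^{-1}$. By (1.2), $d_k=-J_k^TMF_k$ and $F_k+J_kd_k=\lambda_kMF_k$. Since $J_kJ_k^T$ is positive semidefinite,

$$\|MJ_kJ_k^T\|\le1,\qquad\|\lambda_kM\|\le1,\qquad\|J_k^TM\|^2=\|MJ_kJ_k^TM\|\le1/\lambda_k.$$

Substitute $F_k=J_kJ_k^Tw+\xi$ from Lemma 3.2(b). Uniformly over all trials, we obtain

$$\|d_k\|\le c_J\|w\|+\lambda_k^{-1/2}\|\xi\|=O\big(f_k+f_k^{1+\nu-\delta_k/2}\big)=O(f_k^{\theta_k}), \tag{3.4}$$

$$\|F_k+J_kd_k\|\le\lambda_k\|w\|+\|\xi\|=O\big(\mu_kf_k^2+f_k^{1+\nu}\big). \tag{3.5}$$

*The parameter.* Since $\theta_k\to1$, (3.4) gives $\|d_k\|^{1+\nu}=o(f_k)$ and $x_k+d_k\in N(x^*,b)$. Lemmas 3.2(c) and 2.1 show that the first trial has $\hat r_k>p_2$. Thus $\mu_k$ is eventually nonincreasing, and hence bounded.

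*The rate.* By (2.4) and (3.5),

$$f_{k+1}=O\big(f_k^{1+\nu}+\|d_k\|^{1+\nu}\big). \tag{3.6}$$

With (3.4), this proves (3.2) for $f_k$. It also proves (3.2) for $\operatorname{dist}(x_k,X^*)$, which is comparable to $f_k$ by Lemma 3.2(a) and the Lipschitz continuity of $F$.

In particular $f_{k+1}\le f_k/2$, so $f_k\le2(f_k-f_{k+1})\le2c_J\|d_k\|$. Then (3.6) becomes $f_{k+1}=O(\|d_k\|^{1+\nu})$. Since $\theta_{k+1}\ge\theta_k$, (3.4) at index $k+1$ gives (3.2) for $\|d_k\|$.

It follows that $\sum_{j>k}\|d_j\|=o(\|d_k\|)$. Hence $x_k$ converges to a point $\hat x$, which lies in $X^*$, and $\|x_k-\hat x\|/\|d_k\|\to1$. This gives (3.2) for $\|x_k-\hat x\|$.

Finally, if $\|d_k\|=O(\operatorname{dist}(x_k,X^*))$, the accepted steps satisfy $\|d_k\|=O(f_k)$. The argument from (3.6) onward then applies with $\theta_k=1$. □

**Remark 3.1.** Condition (1.3) implies $\gamma(1+\nu)>1$ and $\nu\ge1/2$, so Theorem 3.1 covers every pair of exponents allowed in [8, Theorem 3.1].

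- If $\nu>1/2$, the order is $1+\nu$. This implies the order $\gamma(1+\nu)$ stated in [8], and improves it when $\gamma<1$.
- If $\nu=1/2$, then (1.3) forces $\gamma=1$. Here (3.2) gives $u_{k+1}=O(u_k^q)$ for every $q<3/2$. This is Q-order at least $3/2=\gamma(1+\nu)$ in the sense of [13, Chapter 9].

The statement in [8] also lists that paper's Lemma 3.1 among its hypotheses, which under (1.3) reads $\|d_k\|=O(\operatorname{dist}(x_k,X^*))$. If this bound is assumed, Theorem 3.1 gives the exact exponent $3/2$ at $(\gamma,\nu)=(1,1/2)$. If it is not assumed, the exact-exponent estimate is false at that pair, as Example 4.1 shows.

## 4. Examples

Neither example is needed for the proofs above.

**Example 4.1** (the pair $\gamma=1$, $\nu=1/2$). Fix any admissible parameters for Algorithm 1. We first construct the iterates $x_k=(a_k,t_k)\in\mathbb R^2$, and then a function $F$ that produces them.

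*The iterates.* Start at $x_0=(0,t_0)$. Define $x_{k+1}=x_k+d_k$ by (1.2) and (2.1), using the data

$$\mu_k=\max\{4^{-k}\mu_0,\mu_{\min}\},\qquad F_k=\begin{pmatrix}t_k\\ t_k^{3/2}\end{pmatrix},\qquad J_k=\begin{pmatrix}\sqrt{t_k}&1\\ s_k&0\end{pmatrix},\qquad s_k=\frac{\sqrt{t_k}}{k+1}.$$

Put $T_k=t_0^{(5/4)^k}$, and take $t_0>0$ so small that, for all $k\ge0$,

$$4\mu_0(k+1)^2\,T_k^{1/\ln(k+e)}\le1,\qquad 4(k+1)T_k^{1/4}\le1.$$

Suppose inductively that $0<t_k\le T_k$. Then $f_k\le2t_k<1$ and $\lambda_k\le4\mu_0t_k^{\delta_k}\le s_k^2$. With $\lambda_k'=\lambda_k/(1+\lambda_k)$, solving (1.2) gives

$$a_k-a_{k+1}=\frac{t_k^{3/2}(s_k+\lambda_k')}{s_k^2+\lambda_k+t_k\lambda_k'},\qquad t_{k+1}=\frac{\lambda_kt_k+\sqrt{t_k}\,(a_k-a_{k+1})}{1+\lambda_k}.$$

Consequently,

$$\tfrac13(k+1)t_k\le a_k-a_{k+1}\le2(k+1)t_k,\qquad \tfrac16(k+1)t_k^{3/2}\le t_{k+1}\le3(k+1)t_k^{3/2}. \tag{4.1}$$

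Thus $0<t_{k+1}\le t_k^{5/4}\le\min\{T_{k+1},t_k/4\}$, which closes the induction.

*The function.* Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in the disc of radius $1/2$. For $x=(a,t)$, set

$$F(x)=\begin{pmatrix}t\\0\end{pmatrix}+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{t_k}\Big)\begin{pmatrix}\sqrt{t_k}\,(a-a_k)\\ t_k^{3/2}+s_k(a-a_k)\end{pmatrix}.$$

The supports are disjoint, so $F(x_k)=F_k$ and $J(x_k)=J_k$. The $k$th term is $O(t_k^{3/2})$, with first derivatives $O(t_k^{1/2})$ and second derivatives $O(t_k^{-1/2})$. Hence the series converges in $C^1$, and the Jacobians of its terms are uniformly bounded and uniformly Hölderian of order $1/2$. At most two terms contribute to any difference $J(x)-J(y)$, so Assumption 2.1 holds on $\mathbb R^2$ with $\nu=1/2$.

The first component of $F$ differs from $t$ by at most $|t|/2$, and $F$ vanishes when $t=0$. Therefore $X^*=\{t=0\}$, and (3.1) holds with $\gamma=1$.

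*The conclusion.* For small $t_0$, all iterates lie in $N(0,b/4)$ by (4.1). Also, $Pred_k\le f_k^2$ gives

$$\hat r_k\ge1-f_{k+1}^2/f_k^2\ge1-4\sqrt{t_0}>p_2.$$

So Algorithm 1 produces exactly these $x_k$ and $\mu_k$. By (4.1), $\|d_k\|$ is comparable to $(k+1)t_k$, and the three ratios

$$\frac{\|d_k\|}{\operatorname{dist}(x_k,X^*)},\qquad\frac{\operatorname{dist}(x_{k+1},X^*)}{\operatorname{dist}(x_k,X^*)^{3/2}},\qquad\frac{\|d_{k+1}\|}{\|d_k\|^{3/2}}$$

all tend to infinity. The pair $(1,1/2)$ satisfies (1.3), so Lemma 3.1 and estimates (3.23) and (3.24) of [8] fail there. The cause is the replacement of $\delta_k$ by its limit in [8, (3.8)], although $f_k^{\delta_k}$ need not be comparable to $f_k$.

**Example 4.2** (the hypothesis $\operatorname{dist}(x_k,X^*)\to0$). Theorem 2.2 of [8] asserts that $f_k\to0$ whenever Assumption 2.1 holds on $\mathbb R^n$ and eventually $f_k<1$. We have not used this assertion, and it does not hold in general.

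Let $\psi$ be smooth and supported in $[1,3]$, with $\psi(2)=1$, and put

$$F(x)=\big(x-2\psi(x),\ \tfrac12(1-\psi(x))\big)^T,\qquad x\in\mathbb R.$$

Then $F(2)=0$, and Assumption 2.1 holds on $\mathbb R$. The function is affine on $(-\infty,1]$. Starting from $x_0=1/2$, every trial is therefore accepted and $x_{k+1}=\lambda_kx_k/(1+\lambda_k)\in(0,1/2)$. Hence $1/2<f_k<1$ for all $k$.

## 5. Conclusions

When the Jacobian is Hölderian continuous of order $\nu$, a local error bound of order $\gamma>1/(1+\nu)$ implies one of order one, together with the representation (1.4). For iterates of Algorithm 1 that stay near the solution and approach $X^*$, this representation gives convergence of order $1+\nu$ if $\nu>1/2$. If $\nu=1/2$ it gives Q-order at least $3/2$, and the $O$-estimate with exponent exactly $3/2$ can fail. The proof uses only the Taylor estimate (2.4), the error bound and elementary linear algebra.
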